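\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ep}{\epsilon}
\newcommand{\tp}{\widetilde\pi}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\title{Polynomial-Time Rejection Sampling\\ for Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a rejection sampler is exact and independent of its runtime, which makes it well suited to differential privacy (DP) under timing attacks. However, the cost of standard rejection samplers is exponential in the dimension. We construct rejection samplers for log-concave targets that have constant acceptance probability and a deterministic, polynomial cost per iteration, without knowing the normalizing constant. In the real-number model, for a smooth and strongly log-concave density on $\RR^d$ with condition number $\kappa$ and a known approximate mode, an iteration takes $O(\kappa^2d\log^2(2\kappa d))$ gradient evaluations. For any log-concave density given by an evaluation oracle, with inner and outer radii $r,R$ for a level set, an iteration takes $\mathrm{poly}(d,\log(R/r))$ operations. This includes uniform distributions on convex bodies. On sufficiently fine grids, the construction runs on a Turing machine with fair coins. As a result, these exponential mechanisms can be implemented in fixed polynomial time with pure DP, at an arbitrarily small increase in $\ep$, and the output is exact unless a rare failure is declared. We also show that, in an oracle model, rapid mixing alone does not give an efficient rejection sampler, even when it gives an efficient exact sampler.
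\end{abstract}

\section{Introduction}

Many differentially private (DP) methods \citep{dwork} release one draw from a density proportional to $\exp(-f_D(x))$, where $f_D$ is a loss computed from the database $D$. This is the exponential mechanism of \citet{mt}. In regression and empirical risk minimization the loss is usually convex \citep{bst}. The privacy proof concerns the ideal distribution, so an implementation must account for its sampling error and for whatever its runtime reveals \citep{hpn}.

Rejection sampling is unusually well placed on both counts. Each iteration has a fixed cost, and the accepted point has exactly the target distribution no matter when it is accepted. The sampler can therefore be cut off at a preset time without biasing its output. \citet{ar} quantified the privacy cost of its runtime and designed rejection samplers whose runtime distribution does not depend on the data.

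The obstacle, as they point out, is dimension. For a smooth and strongly convex loss with condition number $\kappa$, their sampler takes $\kappa^{d/2}$ iterations on average. There is reason to suspect that this is unavoidable. An envelope with known integral and acceptance probability at least $p$ determines the normalizing constant within a factor $1/p$. No deterministic polynomial-time oracle algorithm approximates the volume of a convex body even within a factor $2^d$ \citep{bf}. Markov chains do run in polynomial time, but they are approximate. The generic way to make them exact occasionally enters a very long computation \citep{glmp}, and cutting that computation off brings the bias back.

In this paper we show that, for log-concave targets, rejection sampling can be carried out in polynomial time.

\medskip\noindent{\bf Contributions }
Our main result (Theorem \ref{thm:general}) applies to any density proportional to $e^{-f}$ on $\RR^d$ with $f$ convex, possibly nonsmooth or infinite. We assume an evaluation oracle, and radii $r,R$ such that the set $\{f\le f(0)+1\}$ lies between the balls of these radii about the origin. In the real-number model, we give a rejection sampler with acceptance probability at least $1/150$, in which every iteration costs at most $\mathrm{poly}(d,\log(R/r))$. If $f$ is smooth and strongly convex, and its gradient and an approximate minimizer are available, the acceptance probability is at least $1/3$ and an iteration uses $O(\kappa^2d\log^2(2\kappa d))$ gradients (Theorem \ref{thm:smooth}).

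The method adds auxiliary variables $\xi$. From Hamiltonian dynamics we build a volume-preserving bijection $S$ which, for smooth and strongly convex $f$, satisfies
\begin{equation}\label{eq:idea}
\tfrac12|S(y,\xi)|^2=f(y)-f(0)+\tfrac12|S(0,\xi)|^2\pm\tfrac18
\end{equation}
at \emph{every} point of a large product set. Applying $S^{-1}$ to a standard Gaussian vector thus gives a proposal whose density is within a constant factor of $e^{-f(y)}h(\xi)$, for a computable function $h$. We run ordinary rejection sampling on this product and discard $\xi$. The integral of $h$ is never known, so there is no conflict with the volume lower bound.

The construction tolerates rounding. On fine grids it runs on a Turing machine with fair coins (Theorem \ref{thm:lattice}). For instance, it generates an exactly uniform integer point of a convex body that contains the ball of radius $2d^{3/2}$ about the origin, in worst-case polynomial time and with constant success probability (Corollary \ref{cor:grid}). For $\ep$-DP mechanisms in any of these classes, we obtain $(\ep+\eta)$-DP implementations with constant runtime, at a cost logarithmic in $1/\eta$ and in the inverse failure probability (Theorem \ref{thm:privacy}).

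A rejection sampler is a stronger object than an exact sampler with polynomial expected time. Proposition \ref{prop:lower} gives an exponential separation between the two for rapidly mixing chains presented by oracles.

\medskip\noindent{\bf Related work }
Exact generation in worst-case polynomial time, with failure allowed, is the notion of \citet{jvv}, who obtain it from deterministic approximate counting. \citet{glmp} obtain exact samplers with polynomial \emph{expected} time from rapidly mixing chains on finite spaces. They ask whether the stronger notion can be reached, and whether their results extend to convex bodies. We reach the stronger notion for convex bodies, and show that it cannot be reached from black-box access to a chain. Independence of output and runtime is called interruptibility by \citet{fill} and time-obliviousness by \citet{bddnt}. See \citet{rv} for a general treatment of timing privacy.

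Polynomial-time log-concave samplers with small but nonzero error in max-divergence are given by \citet{bst}, \citet{mv} and \citet{kz}. For smooth targets, approximate samplers need fewer gradients than ours \citep{ccrz}. The exact sampler of \citet{srs} relies on a minorization constant that deteriorates with the dimension. \citet{ow} give exact samplers in fixed dimension. \citet{vn} samples Lipschitz tilts of a Gaussian exactly, at an expected cost exponential in the squared Lipschitz constant. That paper also shows that a fixed query budget must grow as the total variation error tends to zero, so some probability of failure is necessary. We know of no earlier polynomial-time rejection sampler for general log-concave densities, or even for smooth and strongly log-concave ones.

The closest idea to ours is Fill's algorithm \citep{fill,fmmr}. It runs a chain from a fixed state, recovers the randomness of the reversed path, and accepts if that randomness makes all starting states coalesce. We use dynamics that neither coalesce nor preserve the target, and correct both defects with one density ratio. Hamiltonian maps with computable densities appear in \citet{jar} and \citet{neal}. Their contraction is due to \citet{ms} and \citet{cv}, and integrators that are exactly invertible on a lattice are due to \citet{lv}.

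\section{Background and notation}

We write $|\cdot|$ for the Euclidean norm, $B(r)$ for the closed ball of radius $r$ about the origin, and $\phi$ for the standard Gaussian density in the dimension of its argument. A function is $L$-smooth if its gradient is $L$-Lipschitz. Convex functions are lower semicontinuous and may take the value $+\infty$.

\subsection{Differential privacy}

A family of distributions $\{\pi_D\}$ is \emph{$\ep$-DP} if $\pi_D(A)\le e^{\ep}\pi_{D'}(A)$ for all adjacent databases $D,D'$ and all measurable $A$. If $|f_D-f_{D'}|\le\ep/2$ on a common domain for all adjacent databases, then $\pi_D\propto e^{-f_D}$ is $\ep$-DP \citep{mt}. An implementation is \emph{jointly} $\ep$-DP if the pair consisting of its output and its runtime is $\ep$-DP.

\subsection{Rejection sampling}

\begin{defn}[Trial]
A \emph{trial} for a distribution $\pi$, with cost $Q$ and acceptance probability $p$, is a randomized algorithm that always stops within $Q$ operations, returns a point of $A$ with probability $p\,\pi(A)$ for every measurable $A$, and otherwise returns the symbol $\bot$.
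\end{defn}

One iteration of a rejection sampler is a trial. Repeating a trial until it accepts gives an exact sample after a $\mathrm{Geom}(p)$ number of iterations, and this number is independent of the sample. Conversely, suppose that an exact sampler has expected cost at most $Q$ and that its output is independent of its cost. Stopping it after $2Q$ operations gives a trial with $p\ge1/2$.

For continuous targets we use the \emph{real-number model}, in which arithmetic, comparisons, elementary functions, uniform and Gaussian draws, and oracle calls each cost one operation. For discrete targets we use a Turing machine with fair coins, whose oracles return answers of polynomial length.

\begin{rem}
A runtime whose distribution does not depend on the data need not be independent of the output. For example, when the squeeze sampler of \citet[Algorithm 1]{ar} stops after one iteration, its output follows the squeeze density. Joint privacy requires control of this dependence, and a trial provides it.
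\end{rem}

\subsection{Convex bodies}

We use the following facts about the ellipsoid method. In dimension one they follow by bisection.

\begin{prop}[{\citealp[Sections 4.3--4.4 and Theorem 4.6.1]{gls}}]\label{prop:gls}
Let $C\subset\RR^d$ be a convex body given by a weak membership oracle, a ball inside it and a ball containing it. There are deterministic algorithms, polynomial in $d$ and the encoding length of the input, that find
\begin{enumerate}
\item for a given linear function and $\delta>0$, a rational point within distance $\delta$ of $C$ whose value is at most $\delta$ above the minimum over $C$;
\item a rational ellipsoid inside $C$ whose dilation about its center by $(d+1)\sqrt d$ contains $C$.
\end{enumerate}
\end{prop}

\section{Rapid mixing does not suffice}

We first show that rejection samplers cannot be derived from mixing bounds alone.

Let $n\ge2$, and take $n^2$ states. A hidden state $u$ has weight $n$ and all others have weight $1$. Let $\pi$ be proportional to the weights. A hidden string $b\in\{0,1\}^{n^2}$ has $k$ ones, where $n/2\le k\le n$. With probability $k/n$, a step of the chain draws a fresh state from $\pi$. Otherwise it stays put if it is at $u$, and moves to a uniform state other than $u$ if it is not. One oracle call returns a weight, a bit of $b$, or a step from a chosen state.

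This chain is reversible with eigenvalues $1$, $1-k/n$ and $0$, so its absolute spectral gap is at least $1/2$. Its transition matrix can be computed with $2n^2$ calls. Under these conditions, \citet[Theorem 1]{glmp} give an exact sampler with expected cost $O(\log(n^2/\min\pi))=O(\log n)$.

\begin{prop}\label{prop:lower}
An algorithm that makes at most $q\ge1$ oracle calls, and is a trial for $\pi$ on all of these instances, has acceptance probability at most $10q/n$ on one of them.
\end{prop}

\begin{proof}
We may assume $q<n/2$. Run the algorithm, cut off at $q$ calls, for any integer $0\le k\le n$, with $u$ and $b$ uniformly random. Let $P_1(k)$ be the probability that it returns $u$, and $P_2(k)$ the probability that it returns another state. In the probability of a transcript, each step and each new bit contributes a factor that is affine in $k$. So $P_1$ and $P_2$ are polynomials of degree at most $q$. Exactness gives $nP_2(k)=(n^2-1)P_1(k)$ at more than $q$ integers, and hence also at $k=0$.

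Consider a reference run in which all weights are $1$, all bits are $0$, and every step returns a uniform state. It queries, receives or returns at most $2q+1$ states, so $u$ is among them with probability at most $3q/n^2$. Outside this event, the run with $k=0$ can be coupled to agree with it. Thus $P_1(0)\le3q/n^2$, and the acceptance probability at $k=0$ is at most $3q(n+1)/n^2$.

When $k=n$, each call has a further chance of at most $1/n$ to depart from the reference run, by stepping to $u$ or by reading a one. So the average acceptance probability at $k=n$ is at most $3q(n+1)/n^2+6q/n^2+q/n\le10q/n$.
\end{proof}

\section{Rejection samplers with polynomial runtime}

The proof above shows that the exactness of a trial can persist on inputs where mixing fails. Our samplers therefore rely on a property stronger than mixing: convexity makes trajectories contract for every value of the noise. We have not tried to optimize constants.

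\subsection{A volume-preserving proposal}\label{s:proposal}

\begin{assumption}\label{a:V}
The function $V:\RR^d\to\RR$ is $1$-smooth and $(1/\kappa)$-strongly convex, with minimum value $0$ attained at a point $x^*\in B(1)$. We fix an integer $m$ between $100\kappa\log(2\kappa d)$ and twice this number, and set
\[E=25md,\qquad J=3\cdot10^7md,\qquad\theta=3000/J=1/(10^4md).\]
We can evaluate a deterministic measurable map $F$ such that $|F(x)-\nabla V(x)|\le(1+|\nabla V(x)|)/J$ for all $x$.
\end{assumption}

Let $H(x,v)=V(x)+|v|^2/2$. Let $\Phi_t$ be the flow of $\dot x=v$, $\dot v=-\nabla V(x)$, which conserves $H$, and write $\Phi=\Phi_1$. The next lemma is a form of the contraction bound of \citet{cv}. We include a proof because $V$ need not be twice differentiable.

\begin{lem}\label{lem:contract}
For any $x,x',v$, the position components of $\Phi(x,v)$ and $\Phi(x',v)$ are at distance at most $e^{-1/(6\kappa)}|x-x'|$.
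\end{lem}

\begin{proof}
Let $z(t)$ be the difference of the positions and $g(t)$ the difference of the gradients, so that $\ddot z=-g$ and $\dot z(0)=0$. Convexity and smoothness give $\langle z,g\rangle\ge|g|^2$. Strong convexity gives $\langle z,g\rangle\ge|z|^2/\kappa$. The function $I(t)=\int_0^t\langle z,g\rangle$ is nondecreasing, and $|\dot z(t)|^2\le tI(t)$ by Cauchy--Schwarz. For $t\le1$,
\[\frac{d}{dt}|z(t)|^2=2\int_0^t\big(|\dot z|^2-\langle z,g\rangle\big)\le(t^2-2)I(t)\le-I(t).\]
So $|z|$ is nonincreasing on $[0,1]$, and $I(t)\ge t|z(1)|^2/\kappa$. Integrating gives $|z(0)|^2\ge(1+\frac1{2\kappa})|z(1)|^2\ge e^{1/(3\kappa)}|z(1)|^2$.
\end{proof}

Let $\Psi$ be the result of $J$ repetitions of the step
\begin{equation}\label{eq:step}
v^+=v-[F(x)/J],\qquad x^+=x+[v^+/J].
\end{equation}
Here $[\cdot]$ is a fixed measurable map with $|[x]-x|\le J^{-2}$. It is the identity except in Section \ref{s:lattice}. Each half of \eqref{eq:step} translates one variable by a function of the other. Hence $\Psi$ is a bijection that preserves Lebesgue measure exactly, whatever the errors in $F$, and its inverse is computed by undoing the steps.

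\begin{lem}\label{lem:error}
Let $z=(x,v)$, $\Psi(z)=(x',v')$ and $\sigma^2=1+|v|^2+|v'|^2$. Then
\[|\Psi(z)-\Phi(z)|\le\theta\sigma\qquad\text{and}\qquad|H(\Psi(z))-H(z)|\le\theta\sigma^2.\]
\end{lem}

\begin{proof}
Put $s=1/J$, $X(z)=(v,-\nabla V(x))$ and $a(z)=1+|X(z)|$. Both $X$ and $a$ are $1$-Lipschitz, and $|X|=|\nabla H|$. Gr\"onwall's inequality shows that $\Phi_t$ is $e^t$-Lipschitz and that $|\Phi_t(z)-z|\le(e^t-1)|X(z)|$. In particular, $|\Phi_s(z)-z-sX(z)|\le s^2a(z)$.

For one step of \eqref{eq:step} we have $|v^+-v+s\nabla V(x)|\le2s^2a(z)$. Hence $|v^+-v|\le2sa(z)$ and $|x^+-x-sv|\le3s^2a(z)$. So $|z^+-z-sX(z)|\le4s^2a(z)$, which gives
\[|z^+-\Phi_s(z)|\le5s^2a(z),\qquad a(z^+)\le e^{2s}a(z).\]
Write $a=a(z)$. Summing the propagated errors,
\[|\Psi(z)-\Phi(z)|\le\sum_{j=0}^{J-1}e^{1-(j+1)s}\,5s^2e^{2js}a\le40sa.\]
Since $H$ is $1$-smooth, $H(\Phi(z))=H(z)$ and $|\nabla H(\Phi(z))|\le ea$, it follows that $|H(\Psi(z))-H(z)|\le120sa^2$.

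It remains to show that $a\le5\sigma$. Along the exact flow $(x_t,v_t)$, Gr\"onwall's inequality gives $|x_t-x|\le|v|\sinh t+|\nabla V(x)|(\cosh t-1)$. Since $v-v_1=\int_0^1\nabla V(x_t)\,dt$,
\[|\nabla V(x)|\le|v_1|+|v|\cosh1+|\nabla V(x)|(\sinh1-1),\]
and so $|\nabla V(x)|\le2|v|+2|v_1|$. Therefore $a\le1+3|v|+2|v'|+80sa$. As $80s\le1/5$, we get $a\le\frac54\sqrt{14}\,\sigma\le5\sigma$.
\end{proof}

We can now define the map in \eqref{eq:idea}. For $y\in\RR^d$ and $\xi=(\xi_1,\dots,\xi_m)\in\RR^{md}$, set
\[x_0=y,\qquad(x_k,\zeta_k)=\Psi(x_{k-1},\xi_k),\qquad S(y,\xi)=(x_m,\zeta_1,\dots,\zeta_m).\]
Thus $S$ runs $m$ rounds of unadjusted Hamiltonian Monte Carlo and keeps the final velocity of each round. It is a measure-preserving bijection of $\RR^{(m+1)d}$. Each of $S$ and $S^{-1}$ takes $mJ$ evaluations of $F$. Writing $x_m(y,\xi)$ for the last position, define
\begin{align*}
\cG&=\{\xi:\ |\xi|^2\le2E,\ |x_m(0,\xi)|^2\le25d\},\\
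\cT&=\{(x,\zeta)\in\RR^d\times\RR^{md}:\ |x|^2\le16d,\ |\zeta|^2\le16md\}.
\end{align*}
It is essential that membership in $\cG$ does not involve $y$.

\begin{lem}\label{lem:key}
Under Assumption \ref{a:V}, the following hold.
\begin{enumerate}
\item If $V(y)\le E$ and $\xi\in\cG$, then $|S(y,\xi)|\le E$ and
\[\Big|\tfrac12|S(y,\xi)|^2-\tfrac12|S(0,\xi)|^2-V(y)+V(0)\Big|\le\tfrac18.\]
\item If $S(y,\xi)\in\cT$, then $V(y)\le E$ and $\xi\in\cG$.
\item If $\xi\in\cG$, then $\phi(S(0,\xi))\le e^8\phi(\xi)$.
\end{enumerate}
\end{lem}

\begin{proof}
We first control the energy. Put $E_{\rm in}=V(y)+|\xi|^2/2$, $E_{\rm out}=V(x_m)+|\zeta|^2/2$ and $\Delta(y,\xi)=E_{\rm out}-E_{\rm in}$. Let $\sigma_k^2=1+|\xi_k|^2+|\zeta_k|^2$ and $\Sigma=\sum_k\sigma_k^2$. The energy errors of the rounds telescope, so $|\Delta|\le\theta\Sigma$ by Lemma \ref{lem:error}. Since $V\ge0$,
\[\Sigma\le m+2E_{\rm in}+2E_{\rm out}\le m+4\min(E_{\rm in},E_{\rm out})+2\theta\Sigma.\]
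Consequently,
\begin{equation}\label{eq:energy}
\min(E_{\rm in},E_{\rm out})\le2E\quad\Longrightarrow\quad\Sigma\le10E\ \text{ and }\ |\Delta|\le1/40.
\end{equation}

Next, suppose that $V(y)\le E$ and $|\xi|^2\le2E$, and use primes for the path started at $0$ with the same $\xi$. As $V(0)\le1/2$, \eqref{eq:energy} applies to both paths. Lemmas \ref{lem:contract} and \ref{lem:error} give
\[|x_k-x_k'|\le e^{-1/(6\kappa)}|x_{k-1}-x_{k-1}'|+\theta(\sigma_k+\sigma_k').\]
Strong convexity gives $|y|\le1+\sqrt{2\kappa E}\le10\sqrt{\kappa md}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:close}
|x_m-x_m'|\le10e^{-m/(6\kappa)}\sqrt{\kappa md}+2\theta\sqrt{10mE}\le\frac1{100\sqrt d}.
\end{equation}
Indeed, each term is at most $1/(200\sqrt d)$. For the first, use $me^{-m/(3\kappa)}\le12\kappa e^{-3m/(10\kappa)}\le12\kappa(2\kappa d)^{-30}$.

Let $\psi(x)=|x|^2/2-V(x)$. This function is $1$-smooth with $|\nabla\psi(0)|\le1$, so $|\nabla\psi(x)|\le|x|+1$. By the definition of $\Delta$,
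\begin{equation}\label{eq:identity}
\tfrac12|S(y,\xi)|^2=V(y)+\tfrac12|\xi|^2+\psi(x_m)+\Delta(y,\xi).
\end{equation}

For part 1, subtract \eqref{eq:identity} at $0$ from \eqref{eq:identity} at $y$. By \eqref{eq:close} and $|x_m'|\le5\sqrt d$, we have $|\psi(x_m)-\psi(x_m')|\le7/100$. The total error is at most $7/100+2/40<1/8$. Also $\psi(x_m)\le|x_m|^2/2\le13d$, so \eqref{eq:identity} is at most $3E$ and $|S(y,\xi)|\le\sqrt{6E}\le E$.

For part 2, $V(x_m)\le|x_m-x^*|^2/2\le25d/2$, so $E_{\rm out}\le21md$. By \eqref{eq:energy}, $E_{\rm in}\le E$. Hence $V(y)\le E$ and $|\xi|^2\le2E$, and \eqref{eq:close} gives $|x_m'|\le5\sqrt d$.

For part 3, $\psi(x)\ge|x|^2/2-|x-x^*|^2/2\ge-|x|-1/2$. So \eqref{eq:identity} at $y=0$ gives
\[\log\frac{\phi(S(0,\xi))}{\phi(\xi)}\le-\frac d2\log(2\pi)+5\sqrt d+\frac12+\frac1{40}<8.\qedhere\]
\end{proof}

Algorithm \ref{alg:trial} mixes the proposal $\phi\circ S$ with a simple product proposal, whose only purpose is to cover the far tails of the target.

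\begin{algorithm}
\caption{One trial of the Hamiltonian rejection sampler}\label{alg:trial}
INPUT: unnormalized target $\tp$, map $F$, probability density $u$ on $\RR^d$
\begin{algorithmic}[1]
\STATE With probability $1/2$, draw $W\sim\phi$ and set $(Y,\xi)=S^{-1}(W)$. Otherwise, draw $Y\sim u$ and $\xi\sim\phi$ independently and set $W=S(Y,\xi)$.
\STATE Compute $W_0=S(0,\xi)$. If $\xi\notin\cG$, return $\bot$.
\STATE Return $Y$ with probability $\dfrac{e^{-1/8}\,\tp(Y)\,\phi(W_0)}{\phi(W)+u(Y)\phi(\xi)}$. Otherwise return $\bot$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:trial}
Let Assumption \ref{a:V} hold. Suppose that every $y$ satisfies at least one of the following:
\[\text{\rm(a) }\ |y|^2\le E\ \text{ and }\ \tp(y)\le e^{V(0)-V(y)};\qquad\qquad\text{\rm(b) }\ \tp(y)\le e^{-8}u(y).\]
Then Algorithm \ref{alg:trial} is a trial for $\pi\propto\tp$. It evaluates $F$ at most $2mJ$ times and $\tp$ at most once, and its acceptance probability is at least $\frac13\int\tp\big/\!\int e^{V(0)-V}$.
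\end{prop}

\begin{proof}
Since $S$ preserves volume, the pair $(Y,\xi)$ has density $U(y,\xi)=\frac12\phi(S(y,\xi))+\frac12u(y)\phi(\xi)$. Let
\[h(\xi)=e^{-1/8}\phi(S(0,\xi))\,1\{\xi\in\cG\}.\]
In case (a), $V(y)\le(|y|+1)^2/2\le E$, and part 1 of Lemma \ref{lem:key} gives $\tp(y)h(\xi)\le\phi(S(y,\xi))$. In case (b), part 3 gives $\tp(y)h(\xi)\le u(y)\phi(\xi)$. So $\tp(y)h(\xi)\le2U(y,\xi)$ everywhere.

The algorithm is therefore one iteration of ordinary rejection sampling, with proposal $U$ and target $\tp(y)h(\xi)$. It returns a point of $A$ with probability $\frac12\int_A\tp\cdot\int h$, so it is a trial for $\pi$.

By Markov's inequality, $\int_{\cT}\phi\ge7/8$. By parts 1 and 2 of Lemma \ref{lem:key}, we have $e^{V(0)-V(y)}h(\xi)\ge e^{-1/4}\phi(S(y,\xi))$ on $S^{-1}(\cT)$. Integrating gives $\int e^{V(0)-V}\cdot\int h\ge\frac78e^{-1/4}\ge\frac23$.
\end{proof}

\subsection{Smooth and strongly log-concave targets}

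\begin{thm}\label{thm:smooth}
Let $f:\RR^d\to\RR$ be $\alpha$-strongly convex and $L$-smooth, with $\alpha,L$ known and $\kappa=L/\alpha$. Suppose that we can evaluate $f$ and $\nabla f$, and know a point within $L^{-1/2}$ of the minimizer. In the real-number model, there is a trial for $\pi\propto e^{-f}$ with acceptance probability at least $1/3$. It uses two values of $f$ and $O(\kappa^2d\log^2(2\kappa d))$ gradients, with $O(d)$ further operations per gradient.
\end{thm}

\begin{proof}
Move the known point to the origin and rescale so that $L=1$. Assumption \ref{a:V} then holds with $V=f-\min f$ and $F=\nabla f$. Take $\tp=e^{f(0)-f}$, and let $u$ be the density of $N(0,4\kappa I)$. Condition (a) holds when $|y|^2\le E$. When $|y|^2>E$, we have $V(y)\ge(|y|-1)^2/(2\kappa)\ge|y|^2/(4\kappa)$, so
\[\tp(y)/u(y)\le e^{1/2}(8\pi\kappa)^{d/2}e^{-E/(8\kappa)}\le e^{-8},\]
because $E/(8\kappa)\ge300d\log(2\kappa d)$. Proposition \ref{prop:trial} applies, and $2mJ=O(m^2d)$.
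\end{proof}

If the minimizer is only known to lie in $B(R)$, then a fixed number $O(\kappa\log(2+R\sqrt L))$ of gradient descent steps supplies the required point.

\subsection{General log-concave targets}\label{s:general}

Algorithm \ref{alg:trial} never evaluates $V$, and it needs $\nabla V$ only approximately. We can therefore take $V$ to be a smoothed version of an arbitrary convex function, and let the acceptance step remove the smoothing.

\begin{assumption}\label{a:f}
The function $f:\RR^d\to\RR\cup\{\infty\}$ is convex and is given by an evaluation oracle. We know radii $0<r\le R$ such that $B(r)\subset\{f\le f(0)+1\}\subset B(R)$.
\end{assumption}

Every log-concave density has such radii once the origin is placed in the interior of its support. For the uniform distribution on a convex body, the assumption amounts to a membership oracle with inner and outer radii.

\begin{lem}\label{lem:round}
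Under Assumption \ref{a:f}, deterministic algorithms do the following.
\begin{enumerate}
\item For $\delta\in(0,1]$, find a point at which $f\le\inf f+\delta$, in $\mathrm{poly}(d,\log(R/r),\log(1/\delta))$ operations.
\item In $\mathrm{poly}(d,\log(R/r))$ operations, find a number $c$, a vector $a$ and a lower triangular matrix $A$ with positive diagonal, such that $\hat f(x)=f(a+Ax)-c$ satisfies
\[0\le\inf\hat f\le1,\qquad\hat f\le2\ \text{ on }B(1),\qquad\hat f(x)\ge\frac{|x|}{12d^2}-\frac43\ \text{ for all }x.\]
\end{enumerate}
When $r=1$, both run on a Turing machine, with $a$ and $A$ rational. It then suffices that the oracle decides whether $f(x)$ is finite and approximates it to any requested precision.
\end{lem}

\begin{proof}
Normalize so that $r=1$ and $f(0)=0$. Convexity gives $f(x)\ge-|x|$, so $\inf f\ge-R$. It also gives $\{f\le3\}\subset B(3R)$. Thus $C=\{(x,t):f(x)\le t\le3\}$ has radius $O(R)$, and it contains the unit ball about $(0,2)$.

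Put $\mu=\delta/(2R+4)$. By Proposition \ref{prop:gls}, find a point $p$ within $\mu/2$ of $C$ whose last coordinate is at most $\inf f+\delta/2$. Let $(x_0,t_0)=(1-\mu)p+\mu(0,2)$. The ball of radius $\mu/2$ about this point lies in $C$, and $f(x_0)\le t_0\le\inf f+\delta$. This proves part 1.

For part 2, take $\delta=1$ and $c=t_0-1$. The body $K=\{f\le t_0+1\}$ lies in $B(3R)$ and contains the ball of radius $\mu/2$ about $x_0$. Proposition \ref{prop:gls} gives an ellipsoid for $K$. Take the Cholesky factor of its matrix, and shrink each column by a factor of at most two to make it rational. This gives $a$ and $A$ with $B(1)\subset\{\hat f\le2\}\subset B(\rho)$, where $\rho=4d^2$.

In the new coordinates, $|x_0|\le\rho$ and $0\le\hat f(x_0)\le1$, while $\hat f>2$ at distance $3\rho$ from $x_0$. By convexity, $\hat f(x)\ge|x-x_0|/(3\rho)$ beyond that distance. Together with $\hat f\ge0$, this gives the last inequality.

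Finally, approximate values of $f$ give weak membership oracles for both bodies. This is immediate for $C$. For $K$, if $f(x)\le t_0+1+\delta'$, then $x_0+(x-x_0)/(1+\delta')\in K$.
\end{proof}

Given $\hat f$ as in Lemma \ref{lem:round} and an integer $R_1\ge1$, let $f_1=\max(\hat f-2,0)$ on $B(R_1)$ and $f_1=\infty$ elsewhere. We smooth $f_1$ by its Moreau envelope:
\begin{equation}\label{eq:moreau}
V_0(x)=\min_z\big\{f_1(z)+2d^2|x-z|^2\big\}+\frac{|x|^2}{2R_1^2},\qquad V(y)=V_0\Big(\frac y{3d}\Big).
\end{equation}
We also write $\tp_0(y)=\exp(-\frac12-\hat f(y/(3d)))$ for the target in the coordinates $y$.

\begin{lem}\label{lem:smoothing}
The function $V$ satisfies Assumption \ref{a:V} with $\kappa=9d^2R_1^2$ and $V(0)=0$, for a map $F$ that costs at most $\mathrm{poly}(d,\log R_1)$ operations and evaluations of $\hat f$. Moreover, $\tp_0\le e^{-V}$ on $B(\sqrt\kappa)$, and $\int\tp_0\ge\frac1{50}\int e^{-V}$.
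\end{lem}

\begin{proof}
The first term of $V_0$ is convex and $4d^2$-smooth. Its gradient is $4d^2(x-z(x))$, where the minimizer $z(x)\in B(R_1)$ is $1$-Lipschitz in $x$. It lies between $0$ and $f_1$, and $f_1$ vanishes on $B(1)$. So $V$ is $1$-smooth and $(1/\kappa)$-strongly convex, with $V(0)=0=\min V$. Also $V_0\le\hat f+1/2$ on $B(R_1)$, which is the pointwise bound.

Put $x=y/(3d)$. An error of size $\delta$ in $z(x)$ causes an error of at most $2d\delta$ in $\nabla V(y)$. If $|y|\ge2dR_1\kappa J$, we replace $z(x)$ by $0$. The error is then at most $2dR_1\le|y|/(\kappa J)\le|\nabla V(y)|/J$. Otherwise, $|x|$ is polynomial in $d$ and $R_1$. After rounding $x$ to inverse-polynomial accuracy, the objective in \eqref{eq:moreau} satisfies Assumption \ref{a:f} with a polynomial ratio of radii. It is $4d^2$-strongly convex, so part 1 of Lemma \ref{lem:round} locates $z(x)$ within $1/(2dJ)$. This defines $F$.

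For the integral, fix $x$ and put $z=z(x)$, $j=\lfloor d|x-z|\rfloor+1$ and $s=j/d$. The point $x/(1+s)$ is a convex combination of $z$ and $(x-z)/s\in B(1)$, so $f_1(x/(1+s))\le f_1(z)$. Also $2d^2|x-z|^2\ge2(j-1)^2$. Hence
\[e^{-V_0(x)}\le\sum_{j\ge1}e^{-2(j-1)^2}\exp\Big(-f_1\Big(\frac x{1+j/d}\Big)\Big).\]
Integrating, and using $(1+j/d)^d\le e^j$, gives
\[\int e^{-V_0}\le\sum_{j\ge1}e^{j-2(j-1)^2}\int e^{-f_1}\le4e^2\int e^{-\hat f}.\]
The claim follows since $4e^{5/2}<50$.
\end{proof}

\begin{thm}\label{thm:general}
Under Assumption \ref{a:f}, in the real-number model, there is a trial for $\pi\propto e^{-f}$ with cost $\mathrm{poly}(d,\log(R/r))$ and acceptance probability at least $1/150$.
\end{thm}

\begin{proof}
It suffices to sample from $\tp_0$ and undo the affine changes of variables. Let $\lambda=72d^4$, and let $u(y)=(2\lambda)^{-d}\exp(-\sum_i|y_i|/\lambda)$ be a product of Laplace densities. Then $u(y)\ge(2\lambda)^{-d}e^{-|y|/(72d^3)}$. Take $R_1=\lceil24d^2(9+d\log(2\lambda))\rceil$, so that $\kappa$, $m$ and $J$ are polynomial in $d$.

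If $|y|\le\sqrt\kappa=3dR_1$, condition (a) of Proposition \ref{prop:trial} holds by Lemma \ref{lem:smoothing}, since $\kappa\le E$. Otherwise, Lemma \ref{lem:round} gives $\tp_0(y)\le e^{1-|y|/(36d^3)}$, and so
\[\tp_0(y)/u(y)\le e\,(2\lambda)^de^{-R_1/(24d^2)}\le e^{-8}.\]
This is condition (b). Proposition \ref{prop:trial} and Lemma \ref{lem:smoothing} give the cost and the acceptance probability.
\end{proof}

\subsection{Sampling with fair coins}\label{s:lattice}

Floating-point approximations can destroy privacy \citep{mironov}, so it matters that our construction does not depend on real arithmetic. Let $\lfloor x\rceil$ be the nearest integer point to $x$, with ties rounded up in each coordinate.

\begin{thm}\label{thm:lattice}
Let $w:\ZZ^d\to[0,1]$ be given by an oracle and take values that are multiples of $2^{-b}$. Let $f\ge0$ satisfy Assumption \ref{a:f} with $r=1$, with an oracle as in the last sentence of Lemma \ref{lem:round}. Suppose that, for some $\beta>0$,
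\[w(\lfloor x\rceil)\le e^{-f(x)}\ \text{ for all }x,\qquad\sum_zw(z)\ge\beta\int e^{-f}.\]
Then a Turing machine with fair coins performs a trial for the distribution proportional to $w$, in worst-case time $\mathrm{poly}(d,\log R,b)$ and with acceptance probability at least $\beta/3200$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:round}, and use the coordinates $x=a+Ay/(3d)$. Since $0\le\inf f\le b$, we have $-1\le c\le b$. Choose a power of two $c_0\in[e^{c-1/2}/4,\,e^{c-1/2}]$, and set $\tp(y)=c_0w(\lfloor x\rceil)$. Then $\tp\le\tp_0$. On the support of $\tp$ we have $\hat f(y/(3d))\le b+1$. With $R_1=12d^2(b+3)$, this support therefore lies in $B(\sqrt\kappa)$, on which $V\le E$. Lemma \ref{lem:smoothing} gives
\begin{equation}\label{eq:latticemass}
\tp\le e^{-V},\qquad\int\tp\ge\frac{\beta}{200}\int e^{-V}.
\end{equation}
No tail proposal is needed.

\emph{The lattice.} Let $N$ be a multiple of the denominators of $a$, and let $\Lambda$ be the set of $y$ for which $x\in N^{-1}\ZZ^d$. This is a lattice with a rational triangular basis. Choose $N$, of polynomial length, so that the diagonal entries satisfy $\tau_i\le1/(dJ^2)$. Given the earlier coordinates of a lattice point, its $i$th coordinate ranges over a coset of $\tau_i\ZZ$. This has two consequences. First, rounding each coordinate down is a bijection from $\Lambda$ to $\prod_i\tau_i\ZZ$, computable in both directions. Second, the boxes $y+\prod_i[0,\tau_i)$ with $y\in\Lambda$ tile $\RR^d$. Let $[\cdot]$ send each box to its corner $y$. Then $S$ is a bijection of $\Lambda^{m+1}$, and Lemma \ref{lem:key} applies to it. A step of \eqref{eq:step} or its inverse multiplies $1+|(x,v)|$ by at most a constant, so all numbers have polynomial length.

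\emph{The Gaussian.} For each $i$, cover $[-2E,2E]$ by polynomially many consecutive blocks of $\tau_i\ZZ$. Each block has length between $J^{-2}$ and $2J^{-2}$, and its number of points is a power of two. Give each block a dyadic probability of polynomial length, between $1-J^{-2}$ and $1$ times its Gaussian mass. To draw a coordinate, choose a block with these probabilities and then a uniform point in it. With the leftover probability, return $\bot$. Drawing all coordinates independently and applying the bijection gives a point $W\in\Lambda^{m+1}$, with a computable mass function $\bar\phi$.

On $|W|\le E$, each coordinate changes the log-density by at most $5EJ^{-2}$ relative to the Gaussian. So $\bar\phi(W)$ is within a factor $e^{1/8}$ of $(\det\Lambda)^{m+1}\phi(W)$ there. Further, $W$ can be coupled to lie within $1/100$ of a standard Gaussian vector with probability at least $0.99$. Markov's inequality, with $15$ in place of $16$, then gives $\bar\phi(\cT)\ge3/4$.

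\emph{The trial.} Draw $W$ and set $(Y,\xi)=S^{-1}(W)$. Reject if $\xi\notin\cG$ or $\tp(Y)=0$. Otherwise, accept with probability
\begin{equation}\label{eq:ratio}
\tp(Y)\,\bar\phi(S(0,\xi))\big/\big(2\bar\phi(W)\big),
\end{equation}
which is at most $e^{3/8}/2<1$ by Lemma \ref{lem:key}. Every pair $(y,\xi)\in\Lambda^{m+1}$ with $\tp(y)>0$ and $\xi\in\cG$ can be proposed, because $|S(y,\xi)|\le E$. Hence $y$ is accepted with probability exactly $\bar h\,\tp(y)$, where $\bar h=\frac12\sum_{\xi\in\cG\cap\Lambda^m}\bar\phi(S(0,\xi))$. We return the corresponding point $\lfloor x\rceil$. Each integer point has exactly $N^d$ preimages, so this is a trial for $w$.

As in Proposition \ref{prop:trial}, summing over $S^{-1}(\cT)$ gives
\[\bar h\sum_{y\in\Lambda:\,V(y)\le E}e^{-V(y)}\ge\tfrac12e^{-3/8}\cdot\tfrac34\ge\tfrac14.\]
At these points $|\nabla V|\le\sqrt{2E}$, so $V$ varies by less than $\log2$ on their boxes. The sum is therefore at most $2\int e^{-V}/\det\Lambda$. Since $\sum_{y\in\Lambda}\tp(y)=\int\tp/\det\Lambda$, \eqref{eq:latticemass} shows that the acceptance probability is at least $\beta/1600$.

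It remains to realize \eqref{eq:ratio} with fair coins. All its possible values have a common denominator $M$ of polynomial length, namely a power of two times the $(m+1)$th power of the product of the numerators of all block probabilities. Draw an integer with $\lceil\log_2M\rceil$ fair bits, and accept if it is less than $M$ times \eqref{eq:ratio}. This multiplies every acceptance probability by the same factor in $(1/2,1]$.
\end{proof}

\section{Application to exponential mechanism sampling}

\subsection{Joint privacy of the output and runtime}

A constant number of trials can be merged into one by returning the first accepted point. So we may take the acceptance probability to be at least $1/2$. We also pad each trial to a public bound on its cost. Part 1 below is the truncated sampler of \citet{ar}, with an added chance of failure that removes its $\delta$.

\begin{thm}\label{thm:privacy}
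Let $\{\pi_D\}$ be $\ep$-DP. Suppose that an algorithm is a trial for $\pi_D$ on every database $D$, with a fixed cost and acceptance probability $p_D\ge1/2$. Let $\eta,\nu\in(0,1)$.
\begin{enumerate}
\item There is a jointly $(\ep+\eta)$-DP implementation that always runs $\lceil\log_2(4/(\eta\nu))\rceil$ trials. It returns $\bot$ with probability at most $\nu$, and otherwise its output has distribution exactly $\pi_D$.
\item There is a jointly $(\ep+\eta)$-DP implementation that never fails, has output distribution exactly $\pi_D$, and runs $O(\log(2/\eta))$ trials in expectation.
\end{enumerate}
\end{thm}

\begin{proof}
For part 1, let $k$ be the stated number of trials, and let $\gamma\in(\nu/4,\nu/2]$ be a power of two. Then $2^{-k}\le\gamma\eta$. Run all $k$ trials. Return $\bot$ if none accepts or if an independent coin of probability $\gamma$ lands heads. Otherwise return the first accepted point. The runtime is constant. The probability of $\bot$ lies in $[\gamma,(1+\eta)\gamma]$. A set $A$ of points has probability $(1-\gamma)(1-(1-p_D)^k)\pi_D(A)$, where the middle factor lies in $[1-\eta/2,1]\subset[e^{-\eta},1]$.

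For part 2, let $k=\lceil\log_2(6/\eta)\rceil$. Let $T_0$ be the index of the first accepted trial, and draw $T_1\sim k+\mathrm{Geom}(1/4)$ independently. Release the first accepted point after $T=\max(T_0,T_1)$ trials. The output is independent of $T$. For $t>k$,
\[P(T=t)=P(T_1=t)P(T_0\le t)+P(T_1<t)P(T_0=t),\]
and $P(T_0=t)\le2^{1-t}\le4\cdot2^{-k}P(T_1=t)$. So $P(T=t)/P(T_1=t)$ lies in $[1-2^{-k},1+4\cdot2^{-k}]$ for every database. Hence $T$ is $\eta$-DP, and its mean is at most $k+6$.
\end{proof}

\subsection{Convex empirical risk minimization}

\begin{ex}[Smooth losses]
Let $f_D$ be a multiple of $\sum_{i=1}^n\ell(x;D_i)+\alpha|x|^2/2$, where each loss is convex and $L$-smooth. Suppose that the multiple makes $\pi_D$ $\ep$-DP, and that the minimizer has a public norm bound. Then $\kappa=1+nL/\alpha$, and the squeeze sampler of \citet{ar} takes $\kappa^{d/2}$ iterations on average. After the initial gradient descent, Theorems \ref{thm:smooth} and \ref{thm:privacy} use a fixed number $O(\kappa^2d\log^2(2\kappa d)\log(4/(\eta\nu)))$ of gradients.
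\end{ex}

\begin{ex}[Lipschitz losses]
In the setting of \citet{bst}, $f_D$ is convex and $G$-Lipschitz on a convex body $K$ with $B(r)\subset K\subset B(R)$. Assumption \ref{a:f} holds with inner radius $\min(r,1/G)$. So Theorem \ref{thm:privacy} applies, with trials of cost $\mathrm{poly}(d,\log(R/r+GR))$.
\end{ex}

On a finite computer we follow \citet{ilvento} in using a dyadic base $\vartheta$. If a loss $\ell_D$ has sensitivity one, then so does $\lceil\ell_D\rceil$. The distribution in the next corollary is then $2\log(1/\vartheta)$-DP, and Theorem \ref{thm:privacy} implements it with fair coins.

\begin{cor}\label{cor:grid}
Let $K$ be a convex body with a membership oracle and $B(r)\subset K\subset B(R)$. Let $\ell:\RR^d\to[0,\infty)$ be convex, $G$-Lipschitz and at most $\ell_{\max}$ on $K$, with an oracle giving its rational values at rational points. Let $\vartheta\in[1/2,1)$ be dyadic, and let $0<\tau\le r/(2\sqrt d\,(d+GR))$, with all parameters rational. Then the distribution on $K\cap\tau\ZZ^d$ proportional to $\vartheta^{\lceil\ell(z)\rceil}$ has a fair-coin trial whose acceptance probability is at least an absolute constant. Its worst-case time is polynomial in $d$, $\ell_{\max}$ and the encoding length of the parameters.

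In particular, this holds for the uniform distribution on $K\cap\ZZ^d$ whenever $r\ge2d^{3/2}$.
\end{cor}

\begin{proof}
Put $s=1/(2d+2GR)$. Let $w(z)=\vartheta^{\lceil\ell(z)\rceil+1}1\{z\in K\}$. Let $f=\ell\log(1/\vartheta)$ on $(1+s)K$ and $f=\infty$ elsewhere. Rounding to the grid moves a point by at most $sr/2$ and changes $\ell$ by at most $1/4$. So the weight of the grid point nearest to $x$ is at most $e^{-f(x)}$.

For $x\in(1+s)K$, let $x'=\frac{1-s}{1+s}x$. Then $x'$ rounds to a point of $K$, and $\ell(x')\le\ell(x)+1$. That grid point has weight at least $\vartheta^4e^{-f(x)}$. The Jacobian of $x\mapsto x'$ is at least $1/4$. After rescaling the grid to $\ZZ^d$, Assumption \ref{a:f} holds with radii $1$ and $2R/\tau$, and Theorem \ref{thm:lattice} applies with $\beta=1/64$. For the last statement, take $\ell=0$, $G=0$ and $\tau=1$.
\end{proof}

\section{Discussion}

We have shown that, under standard oracle assumptions, log-concave distributions have rejection samplers that run in polynomial time. The approach to timing privacy of \citet{ar} therefore extends to high-dimensional convex losses. The results establish feasibility rather than a practical method. Our constants are large, and the polynomials in Theorems \ref{thm:general} and \ref{thm:lattice} have high degree.

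The step size is small because \eqref{eq:idea} must hold for all $y$ at once, so we cannot rely on cancellation among the energy errors. We do not know whether a trial can use fewer than order $d$ gradients at fixed $\kappa$, as approximate samplers do.

Proposition \ref{prop:lower} shows that some structure beyond rapid mixing is needed, and here that structure is contraction for every value of the noise. It would be interesting to find a substitute for discrete exponential mechanisms, such as those over matchings or matroid bases.

\begin{thebibliography}{99}\small

\bibitem[Awan and Rao(2021)]{ar} J. Awan and V. Rao. Privacy-aware rejection sampling. arXiv:2108.00965, 2021.

\bibitem[B\'ar\'any and F\"uredi(1987)]{bf} I. B\'ar\'any and Z. F\"uredi. Computing the volume is difficult. \emph{Discrete \& Computational Geometry}, 2, 1987.

\bibitem[Bassily et~al.(2014)]{bst} R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.

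\bibitem[Ben Dov et~al.(2023)]{bddnt} Y. Ben Dov, L. David, M. Naor, and E. Tzalik. Resistance to timing attacks for sampling and privacy preserving schemes. In \emph{FORC}, 2023.

\bibitem[Chen et~al.(2026)]{ccrz} F. Chen, S. Chewi, A. Rakhlin, and M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.

\bibitem[Chen and Vempala(2019)]{cv} Z. Chen and S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. In \emph{RANDOM}, 2019.

\bibitem[Dwork et~al.(2006)]{dwork} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Fill(1998)]{fill} J. A. Fill. An interruptible algorithm for perfect sampling via Markov chains. \emph{Annals of Applied Probability}, 8, 1998.

\bibitem[Fill et~al.(2000)]{fmmr} J. A. Fill, M. Machida, D. J. Murdoch, and J. S. Rosenthal. Extension of Fill's perfect rejection sampling algorithm to general chains. \emph{Random Structures \& Algorithms}, 17, 2000.

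\bibitem[G\"obel et~al.(2024)]{glmp} A. G\"obel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.

\bibitem[Gr\"otschel et~al.(1988)]{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Haeberlen et~al.(2011)]{hpn} A. Haeberlen, B. C. Pierce, and A. Narayan. Differential privacy under fire. In \emph{USENIX Security}, 2011.

\bibitem[Ilvento(2020)]{ilvento} C. Ilvento. Implementing the exponential mechanism with base-2 differential privacy. In \emph{CCS}, 2020.

\bibitem[Jarzynski(1997)]{jar} C. Jarzynski. Nonequilibrium equality for free energy differences. \emph{Physical Review Letters}, 78, 1997.

\bibitem[Jerrum et~al.(1986)]{jvv} M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science}, 43, 1986.

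\bibitem[Kook and Zhang(2024)]{kz} Y. Kook and M. S. Zhang. R\'enyi-infinity constrained sampling with $d^3$ membership queries. arXiv:2407.12967, 2024.

\bibitem[Levesque and Verlet(1993)]{lv} D. Levesque and L. Verlet. Molecular dynamics and time reversibility. \emph{Journal of Statistical Physics}, 72, 1993.

\bibitem[Mangoubi and Smith(2017)]{ms} O. Mangoubi and A. Smith. Rapid mixing of Hamiltonian Monte Carlo on strongly log-concave distributions. arXiv:1708.07114, 2017.

\bibitem[Mangoubi and Vishnoi(2021)]{mv} O. Mangoubi and N. K. Vishnoi. Sampling from log-concave distributions with infinity-distance guarantees. arXiv:2111.04089, 2021.

\bibitem[McSherry and Talwar(2007)]{mt} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Mironov(2012)]{mironov} I. Mironov. On significance of the least significant bits for differential privacy. In \emph{CCS}, 2012.

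\bibitem[Neal(2005)]{neal} R. M. Neal. Hamiltonian importance sampling. Talk at the Banff International Research Station, 2005.

\bibitem[Ou and Wang(2026)]{ow} W. Ou and X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.

\bibitem[Ratliff and Vadhan(2024)]{rv} Z. Ratliff and S. Vadhan. A framework for differential privacy against timing attacks. arXiv:2409.05623, 2024.

\bibitem[Seeman et~al.(2021)]{srs} J. Seeman, M. Reimherr, and A. Slavkovi\'c. Exact privacy guarantees for Markov chain implementations of the exponential mechanism with artificial atoms. In \emph{NeurIPS}, 2021.

\bibitem[Vence-Nogueira(2026)]{vn} R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.

\end{thebibliography}
\end{document}
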